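# Privacy Beyond a Neighborhood in Constrained Multi-agent Reinforcement Learning: Upper and Lower Bounds on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether agents that learn a safe joint policy can hide their objective rewards from the coalition of all agents more than $r$ hops away. Recent distributed primal-dual methods pursue privacy by restricting the exchange of Lagrange multipliers. We show that the learned policies leak by themselves, and we quantify the leak on every connected network of bounded degree. Suppose that each agent has a $b$-bit policy parameter, that the constraints are public and must hold exactly, and that $(\epsilon,\delta)$-differential privacy is required with $\epsilon\le1$ and $\delta\le\epsilon/100$. For $b$ at least ten times the degree, every algorithm has worst-case optimality loss $\Omega(\Psi(2r,b/\epsilon))-2^{-\Omega(b)}/\epsilon$. Here $\Psi(r,\lambda)$ is the cost of cutting the network into clusters of diameter $r$ at price $\lambda$ per boundary edge. For a fixed finite horizon, a mechanism with a trusted coordinator achieves loss $\mathcal O(\Psi(r,b/\epsilon))$. Hence, for such horizons, the optimal loss on large grids is $\Theta(\min\{1,b/(\epsilon r)\})$, and it vanishes as $r\to\infty$ for every $b$ exactly on hyperfinite families of networks. On strong expanders, a constant loss remains even if a small constant fraction of the constraints may be violated.

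## I. Introduction

In constrained multi-agent reinforcement learning (CMARL), networked agents maximize their average return while each keeps its own constraint return above a threshold. Scalable methods let every agent work with data from a bounded neighborhood [2], [3]. Dai, Wang, Wang, and Yu [1] extend this approach to coupled policies, with privacy as one of their two motivations. In their distributed and scalable primal-dual (DSPD) algorithm, rewards travel a bounded number of hops, and true parameters and multipliers are sent only to direct neighbors in a separate learning network. They prove approximate stationarity. They leave open both a guarantee on the constraints and a formal privacy guarantee, for which they suggest differential privacy.

How far can this program go? An agent's rewards are seen in its neighborhood in any case, so the natural goal is to hide them from everyone outside it. Noise or encryption can protect messages. However, each agent must eventually know its own policy, and safety constraints tie the policies of neighbors together.

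Existing results do not settle the question, for two reasons. First, the usual guarantees have no radius. Central differential privacy protects the entire solution [4], and its price for constraint satisfaction problems is studied in [8]. Joint differential privacy [5] protects an agent from all others, which is the case $r=0$. It is attainable for separable convex programs with few coupling constraints [6]. Second, distance-dependent guarantees such as [9] concern particular gossip protocols and do not bound what an arbitrary algorithm must reveal. To our knowledge, the optimal loss as a function of the radius has not been studied.

The main contributions are as follows. Throughout, networks are connected and have bounded degree, and the observer is the coalition of all agents beyond distance $r$, unless stated otherwise.

1. We give a safe mechanism whose loss is controlled by a fragmentation cost $\Psi$ of the network (Theorem 1). It needs a trusted coordinator, and for an infinite horizon it competes with policies that have a small safety margin.
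2. We prove a lower bound for all safe private algorithms on **every** network (Theorem 2). For a fixed finite horizon, it matches Theorem 1 up to constants, a factor of two in the radius, and an additive term $2^{-\Omega(b)}/\epsilon$. This determines the optimal loss on grids and characterizes the families on which the loss vanishes (Corollaries 1 and 2).
3. We show that approximate safety does not help on strong expanders (Theorem 3). If the constraint thresholds are private instead, then a single distant agent forces a constant loss under exact safety (Theorem 4).

The mechanism follows an idea of Cummings et al. [7], who select a short public broadcast by the exponential mechanism [11]. The lower bound builds an error-correcting code into the safety constraints. Separators are known to limit the dimension of codes with local checks [12], [13]. We need a converse on an arbitrary graph, and obtain it by choosing the information bits of a random Tanner code [14] from a dual linear program. Fractional relaxations of graph fragmentation appear in [17], and our rounding adapts [18].

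Section II introduces network notation, Section III states the problem, and Section IV gives the mechanism. Section V presents the main results, Section VI gives examples, and Section VII concludes. Sections VIII and IX contain the proofs.

**Notations**: $\mathbb F_2$ is the binary field and $\mathbb 1[\cdot]$ is an indicator. For a vector $w$ and an index set $U$, $w_U$ is the restriction and $w(U)=\sum_{v\in U}w_v$.

## II. Network preliminaries

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected simple graph with $N\ge2$ agents and maximum degree at most $\Delta$, where $\Delta\ge2$. Let $\mathcal N_i^r$ be the set of agents within distance $r$ of $i$, and let $V(r)=\max_i|\mathcal N_i^r|$. For $U\subseteq\mathcal N$, let $\mathcal E(U)$ be the set of edges with both endpoints in $U$, and $\partial U$ the set with exactly one. Diameters of sets are measured in $\mathcal G$.

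**Definition 1** (Fragmentation cost). For an integer $r\ge0$ and $\lambda>0$,
$$
\Psi(r,\lambda)=\frac1N\min\Big\{\Big|\mathcal N\setminus\bigcup_kU_k\Big|+\lambda\sum_k|\partial U_k|\Big\},
$$
where the minimum is over all families, possibly empty, of disjoint sets $U_k$ of diameter at most $r$.

The cost is at most one, nonincreasing in $r$, and nondecreasing in $\lambda$. It also satisfies
$$
\Psi(r,c\lambda)\ge c\,\Psi(r,\lambda),\qquad 0<c\le1. \tag{1}
$$

A family of networks is *hyperfinite* [19] if for every $\eta>0$ there is $K$ such that each member can be split into components of at most $K$ agents by deleting at most $\eta N$ edges.

## III. CMARL problem with private rewards

### A. Problem formulation

We use the model of [1], with finite parameter sets and a horizon $H\in\{3,4,\dots,\infty\}$. The horizon in [1] is $H=\infty$.

**States and transitions**: Agent $i$ has finite sets $\mathcal S_i$ and $\mathcal A_i$. Given the present, the next states are drawn independently from $\mathcal P_i(\cdot|s_{\mathcal N_i^1},a_i)$. The initial state has distribution $\rho$.

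**Reward functions**: The objective reward $f_i(s_i,a_i)$ and the constraint reward $g_i(s_i,a_i)$ take values in $[0,1]$.

**Coupled policy**: Given the state, agents act independently according to $\pi_i(\cdot|s_{\mathcal N_i^{\kappa_p}},\theta_{\mathcal N_i^{\kappa_p}})$, where $\kappa_p\ge1$. Each $\theta_i$ lies in a set $\Theta_i$ with $|\Theta_i|\le2^b$, for an integer $b\ge1$.

For $\gamma\in(0,1)$, the returns are
$$
F_i=\mathbb E\sum_{t<H}\gamma^tf_i(s_{i,t},a_{i,t}),\qquad G_i=\mathbb E\sum_{t<H}\gamma^tg_i(s_{i,t},a_{i,t}),
$$
and the objective is $F=\frac1N\sum_iF_i$. A joint policy is *safe* if $G_i\ge c_i$ for all $i$. We assume that some $\theta\in\Theta=\prod_i\Theta_i$ is safe, and write $F^\star$ for the best objective of a safe $\theta$.

The rewards $f=(f_i)_i$ are private. Everything else is called the *public model*.

### B. Privacy beyond distance $r$

A *mechanism* knows the public model and maps $f$ to a random tuple of local policies $\pi_i(\cdot|s_{\mathcal N_i^{\kappa_p}})$. These may be arbitrary stochastic policies, inside or outside the parametric class. The mechanism is safe if, for every $f$, its output is safe with probability one.

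**Definition 2.** A mechanism is *$(r,\epsilon,\delta)$-private* if the following holds for every agent $i$ and all $f,f'$ that differ only in $f_i$. For every event $E$ determined by $(\pi_j)_{j\notin\mathcal N_i^r}$,
$$
\Pr(E\mid f)\le e^\epsilon\Pr(E\mid f')+\delta .
$$

The optimal loss on $\mathcal G$ is
$$
\mathcal R^\star=\sup_{\text{public models}}\ \inf_{\text{mechanisms}}\ \sup_f\ \mathbb E[F^\star-F],
$$
where the infimum is over safe $(r,\epsilon,\delta)$-private mechanisms. The supremum keeps $\mathcal G,H,\gamma,\kappa_p,b$ fixed. Taking $f=0$ shows that $\mathcal R^\star\ge0$.

**Remark 1.** In a distributed algorithm such as DSPD, each agent computes its executed policy from its own record. If the records of the distant agents are jointly differentially private, then Definition 2 holds. A lower bound on $\mathcal R^\star$ therefore applies whatever the learning network, the added noise, or the number of samples.

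## IV. Private separator mechanism

Fix disjoint clusters $U_1,\dots,U_n$ that attain $\Psi(r,b/\epsilon)$. Fix a positive integer $h\le H$, and put $R=h\kappa_p$. Let $\tilde F_i,\tilde G_i$ be the returns truncated to $t<h$.

By induction on $t$, the state $s_{i,t}$ depends only on parameters within distance $t\kappa_p$ of $i$, and the action $a_{i,t}$ only on those within distance $(t+1)\kappa_p$. Thus $\tilde F_i$ and $\tilde G_i$ are functions of $\theta_{\mathcal N_i^R}$. Define
$$
I_0=\mathcal N\setminus\bigcup_kU_k,\qquad I_k=\{v\in U_k:\mathcal N_v^{2R}\subseteq U_k\},\qquad S=\bigcup_{k\ge1}(U_k\setminus I_k).
$$
Agent $i$ *touches* $I_k$ if $\mathcal N_i^R$ meets $I_k$. For $k\ge1$ this implies $\mathcal N_i^R\subseteq U_k$. Hence each agent touches at most one of $I_0,\dots,I_n$. Let $J$ be the set of agents that do not touch $I_0$.

**Step 1. Separator selection**: Let $\tilde\Theta=\{\theta:\tilde G_i(\theta)\ge c_i\ \forall i\}$ and $\mathcal Z=\{\theta_S:\theta\in\tilde\Theta\}$. Both sets are public. For $\zeta\in\mathcal Z$, put
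$$
u(\zeta)=\max\Big\{\sum_{i\in J}\tilde F_i(\theta):\theta\in\tilde\Theta,\ \theta_S=\zeta\Big\}.
$$
The coordinator draws $\zeta$ with probability proportional to $\exp(\epsilon(1-\gamma)u(\zeta)/2)$ and announces $\theta_S=\zeta$.

**Step 2. Local completion**: For $k\ge1$, choose $\theta_{I_k}$ to maximize the sum of $\tilde F_i$ over the agents that touch $I_k$, subject to their truncated constraints. Choose $\theta_{I_0}$ as the first assignment that meets the truncated constraints of the agents that touch $I_0$. A fixed public order is used throughout to break ties.

The mechanism makes no attempt at computational efficiency. Its role is to show how close the lower bound is to the truth.

## V. Limits of privacy

### A. Main results

**Theorem 1** (Upper bound). Let $0<\epsilon\le1$. Put $\xi=0$ if $h=H$, and $\xi=\gamma^h/(1-\gamma)$ otherwise. Suppose that some $\theta\in\Theta$ satisfies $G_i(\theta)\ge c_i+\xi$ for all $i$, and let $F^\star_\xi$ be the best objective among such $\theta$. Then the mechanism of Section IV is safe and $(r,\epsilon,0)$-private, and
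$$
\mathbb E[F_\xi^\star-F]\le\xi+\frac{3V(2h\kappa_p)}{1-\gamma}\,\Psi(r,b/\epsilon).
$$
In particular, if $H<\infty$, then $\mathcal R^\star\le\frac{3V(2H\kappa_p)}{1-\gamma}\Psi(r,b/\epsilon)$.

Only the separator parameters are selected privately, and each of their bits costs $\mathcal O(1/\epsilon)$ in total return. The next theorem shows that this price is necessary.

**Theorem 2** (Lower bound on every network). Let $H\ge3$, possibly infinite. Let $b\ge10\Delta$, $0<\epsilon\le1$, and $0\le\delta\le\epsilon/100$. For every $\mathcal G$ and every $r\ge0$,
$$
\mathcal R^\star\ge\frac{\Psi(2r,b/\epsilon)}{12000\,\Delta^2}-\frac{\Delta^2}{\epsilon}\,2^{-b/(32\Delta)}.
$$
The bound is witnessed by public models in which some policy satisfies every constraint with margin $\gamma^2/4$.

The second term is negligible once $b$ is a large enough multiple of $\Delta\log(\Delta/(\epsilon\Psi))$. This requirement does not otherwise depend on $N$ or $r$.

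Primal-dual methods usually deliver only approximate feasibility. On expanders, that relaxation does not help.

**Theorem 3** (Approximate safety). Let $\mathcal G$ be $\Delta$-regular, with all adjacency eigenvalues other than $\Delta$ at most $\Delta/250$ in absolute value. Let $b\ge\Delta$ and $V(r)\le N/200$. There is a public model with the following property. Every $(r,1,1/100)$-private mechanism whose output always violates at most $N/400$ constraints has $\mathbb E[F^\star-F]\ge1/30$ for some $f$.

Such graphs exist with a fixed large degree and arbitrarily large $N$ [21]. The radius may then be as large as $\log_\Delta N-\mathcal O(1)$.

In DSPD, the multiplier of agent $i$ is driven by its threshold $c_i$. Our last theorem explains why the thresholds were taken to be public.

**Theorem 4** (Private thresholds). Let $i$ and $j$ be any two agents of $\mathcal G$. There are two problems, differing only in $c_i$ and having a common strictly feasible policy, with the following property. Suppose that an algorithm is safe on both, and that the two laws of $\pi_j$ satisfy the $(\epsilon,\delta)$ inequality for some finite $\epsilon$. Then its expected loss on one of the problems is at least $\frac34(1-\delta)$.

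This is a network instance of the conflict between private right-hand sides and exact feasibility studied in [10].

**Remark 2.** These lower bounds concern safety together with near-optimality. They do not contradict the stationarity theorem of [1], and they do not rule out private computation of a stationary point.

## VI. Examples

In this section $H<\infty$, $\gamma$, and $\kappa_p$ are fixed, $0<\epsilon\le1$, and $\delta\le\epsilon/100$. The proofs are in Section VIII-E.

### A. Grid networks

**Corollary 1.** On the grid $\{1,\dots,L\}^d$, with $r\ge1$ and $L\ge2r+2$, and for every $b\ge1$,
$$
\mathcal R^\star=\Theta\Big(\min\Big\{1,\frac{b}{\epsilon r}\Big\}\Big).
$$
The constants depend only on $d,H,\gamma,\kappa_p$.

Thus a small loss $\eta$ requires a privacy radius of order $b/(\epsilon\eta)$. This is polynomial in $1/\eta$, whereas the truncation radius in [1] is logarithmic in the inverse accuracy.

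### B. General families

**Corollary 2.** Let $\mathfrak F$ be a family of connected networks of maximum degree at most $\Delta$.

(i) If $\mathfrak F$ is hyperfinite, then $\sup_{\mathcal G\in\mathfrak F}\mathcal R^\star\to0$ as $r\to\infty$, for every fixed $b$ and $\epsilon$.

(ii) Otherwise, there are $b$ and $c>0$ such that $\sup_{\mathcal G\in\mathfrak F}\mathcal R^\star\ge c$ for every $r$ and every $\epsilon\le1$.

## VII. Conclusions

We have bounded the loss incurred when a safe policy must hide each agent's objective reward from all distant agents. For a fixed finite horizon and bounded degree, the loss is governed by the fragmentation cost at price $b/\epsilon$, up to the gaps between Theorems 1 and 2. Restricting or perturbing the exchange of multipliers cannot remove it.

Three questions remain open: (i) removing the additive term and the factor of two in the radius; (ii) the optimal loss against a single distant agent when only the objective rewards are private; and (iii) an efficient distributed implementation of the mechanism.

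## VIII. Analysis of Main Results

### A. Analysis of Theorem 1

*Proof.* The assumed parameter lies in $\tilde\Theta$, because $0\le G_i-\tilde G_i\le\xi$. So $\mathcal Z$ is nonempty.

Each agent touches at most one block. Hence, once $\theta_S=\zeta$ is fixed, both the constraints and the score separate over $I_0,\dots,I_n$. Step 2 therefore returns a point of $\tilde\Theta$ that attains $u(\zeta)$. This point is safe, since $G_i\ge\tilde G_i$.

Changing one $f_i$ changes $u$ by at most $1/(1-\gamma)$. The weight of each $\zeta$ and the normalizing constant each change by a factor of at most $e^{\epsilon/2}$. So $\zeta$ is $(\epsilon,0)$-differentially private.

Given $\zeta$, the reward $f_i$ can affect only the block $\theta_{I_k}$ with $i\in U_k$. The policies that use this block belong to agents within distance $\kappa_p\le2R$ of $I_k$. These agents lie in $U_k\subseteq\mathcal N_i^r$. The policies outside $\mathcal N_i^r$ are therefore functions of $\zeta$ and $(f_j)_{j\ne i}$, which proves privacy.

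For a distribution proportional to $e^{\nu u}$, the entropy equals $\ln\sum_\zeta e^{\nu u(\zeta)}-\nu\,\mathbb Eu$ and is at most $\ln|\mathcal Z|\le b|S|\ln2$. With $\nu=\epsilon(1-\gamma)/2$, this gives
$$
\mathbb Eu(\zeta)\ge\max u-\frac{2b|S|\ln2}{\epsilon(1-\gamma)}.
$$
Every agent outside $J$ lies in $I_0\cup S$, so
$$
\max u\ge N(F^\star_\xi-\xi)-\frac{|I_0|+|S|}{1-\gamma}.
$$
The output satisfies $NF\ge u(\zeta)$. Each agent of $U_k\setminus I_k$ is within distance $2R$ of the inner endpoint of an edge of $\partial U_k$, so $|S|\le V(2R)\sum_k|\partial U_k|$. The claim follows from $1+2b\ln2/\epsilon\le3b/\epsilon$. ∎

### B. Analysis of Theorem 2

We first reduce the problem to the construction of a code.

A *local code* consists of a finite alphabet $\Sigma_e$ for each edge and nonempty sets $\mathcal A_i\subseteq\prod_{e\ni i}\Sigma_e$ with $|\mathcal A_i|\le2^b$. A *codeword* is a profile in $\prod_i\mathcal A_i$ in which the two endpoints of every edge assign it the same symbol. The code is *$r$-recoverable* if, for every $i$, two codewords that coincide outside $\mathcal N_i^r$ are equal.

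A local code with at least one codeword defines the following public model.

- Agent $i$ has actions $\mathcal A_i$ and states $\{\mathsf{start},\mathsf{pass},\mathsf{end}\}\cup\mathcal A_i$. All agents begin in $\mathsf{start}$.
- From $\mathsf{start}$, the next state is the chosen action.
- From a state in $\mathcal A_i$, the next state is $\mathsf{pass}$ if every neighbor's state is an action that agrees with it on the shared edge. In all remaining cases, the next state is $\mathsf{end}$.
- The constraint is given by $g_i=\mathbb 1[s_i=\mathsf{pass}]$ and $c_i=\frac34\gamma^2$.
- The parameter set is $\Theta_i=\mathcal A_i$, and the parameter $\theta_i$ plays the action $\theta_i$.

Under any joint policy, the initial actions are independent, and $G_i$ equals $\gamma^2$ times the probability that $i$ agrees with all its neighbors. Codewords are therefore safe with margin $\gamma^2/4$.

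The *mode* of agent $i$ is its most likely initial action, with ties broken in a fixed order. It is a function of $\pi_i$.

**Lemma 1.** An agent whose constraint holds plays its mode with probability at least $3/4$. The modes of two adjacent agents whose constraints hold agree on their shared edge.

Put $m=\lceil1/\epsilon\rceil$. A *system of panels* consists of disjoint sets $Q_1,\dots,Q_k$ of at most $m$ agents each, with a map $y_i:\mathcal A_i\to\{0,1\}$ for each member $i$. We require two properties. In every codeword, all members of a panel display the same bit $y_i$. Moreover, each of the $2^k$ patterns of panel bits occurs in some codeword.

**Lemma 2.** Let $0<\epsilon\le1$ and $\delta\le\epsilon/100$. If an $r$-recoverable local code has a system of panels, then
$$
\mathcal R^\star\ge\frac{3}{80N}\sum_j|Q_j|.
$$

The next lemma indicates where panels can be placed.

**Lemma 3.** For every $s\ge0$ and $\lambda>0$, there is $w\in[0,1]^{\mathcal N}$ such that $w(\mathcal N)\ge N\Psi(s,\lambda)/6$ and $w(U)\le\lambda|\partial U|$ for every $U$ of diameter at most $s$.

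The last lemma supplies the code. Given $Z\subseteq\mathcal N$, consider variables $x_e\in\mathbb F_2^\ell$ for $e\in\mathcal E$ and $y_v\in\mathbb F_2$ for $v\in Z$. The *variables at $v$* are the $x_e$ with $e\ni v$, together with $y_v$ if $v\in Z$. The *support* of $(x,y)$ is the set of agents at which some variable is nonzero.

**Lemma 4.** Let $\ell\ge8$ be even, and let the diameter of $\mathcal G$ exceed $s$. Suppose that $|Z\cap U|\le\ell|\partial U|/4$ for every $U$ of diameter at most $s$. Then there is a linear space $X$, defined by equations that each involve the variables at a single agent, such that:

(i) no nonzero element of $X$ has a support of diameter at most $s$;

(ii) the map $(x,y)\mapsto y$ has rank at least $|Z|-1-2\ell\Delta^22^{-\ell/8}N$ on $X$.

The four lemmas are proved in Section IX.

*Proof of Theorem 2.* If $\mathcal G$ has diameter at most $2r$, then $\Psi(2r,\cdot)=0$ and there is nothing to prove. Assume otherwise, so that no $r$-ball contains all agents.

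The code in which every edge carries one common bit is then $r$-recoverable. It has a single panel of size $\min\{m,N\}$, so Lemma 2 gives
$$
\mathcal R^\star\ge\frac{3\min\{m,N\}}{80N}. \tag{2}
$$
Since $\Psi\le1$, this proves the theorem when $m\ge N$. Assume from now on that $m<N$.

Let $\ell$ be the largest even integer with $(\ell+2)\Delta\le b$. Then $\ell\ge8$ and $\ell\ge b/(2\Delta)$. Take $w$ from Lemma 3 with $s=2r$ and $\lambda=m\ell/8$.

*Forming the parts.* Root a spanning tree of $\mathcal G$. Repeatedly take a deepest agent whose remaining subtree has weight at least $m$, and remove that subtree. Each removed part is connected and has weight between $m$ and $1+\Delta m$. The final remainder has weight less than $m$. The number $n$ of parts therefore satisfies
$$
n\ge\frac{w(\mathcal N)}{(\Delta+1)m}-1.
$$
Since $w\le1$, each part contains at least $m$ agents. Let $Z$ contain one representative of each part.

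Let $U$ have diameter at most $2r$. At most $w(U)/m$ parts lie inside $U$. Every other part that meets $U$ contains an edge of $\partial U$, and distinct parts give distinct edges. Hence
$$
|Z\cap U|\le(\ell/8+1)|\partial U|\le\ell|\partial U|/4.
$$
Let $X$ be the space given by Lemma 4, and let $k$ be the rank in (ii).

*Forming the local code.* Extend $y$ to all agents by making it constant on each part and zero outside the parts. Give the edge $e=\{u,v\}$ the symbol $(x_e,y_u,y_v)$. Let $\mathcal A_v$ consist of the tuples of symbols on the edges at $v$ for which:

- all edges carry the same value of $y_v$, and this value is zero if $v$ is in no part;
- $y_u=y_v$ for every neighbor $u$ in the same part as $v$;
- the equations of $X$ at $v$ hold.

Then $|\mathcal A_v|\le2^{(\ell+2)\Delta}\le2^b$. Because the parts are connected, codewords correspond bijectively to elements of $X$.

If two codewords coincide outside $\mathcal N_i^r$, their difference has support in $\mathcal N_i^r$, a set of diameter at most $2r$. By Lemma 4(i), the difference is zero. So the code is $r$-recoverable.

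Choose $k$ parts whose bits take all $2^k$ values on $X$, and choose a panel of $m$ agents in each. Lemma 2 and (2) give
$$
\mathcal R^\star\ge\frac{3m\max\{k,1\}}{80N}\ge\frac{m(k+2)}{80N}
\ge\frac1{80}\Big(\frac{\Psi(2r,m\ell/8)}{6(\Delta+1)}-2m\ell\Delta^22^{-\ell/8}\Big).
$$
We have $m\ell/8\ge b/(16\Delta\epsilon)$. By (1) and $\Delta+1\le3\Delta/2$, the first term contributes at least $\Psi(2r,b/\epsilon)/(12000\Delta^2)$. Since $m\le2/\epsilon$ and $\ell2^{-\ell/16}\le9$, the second term costs at most $\Delta^22^{-\ell/16}/\epsilon\le\Delta^22^{-b/(32\Delta)}/\epsilon$. ∎

### C. Analysis of Theorem 3

We use the expander codes of [15], with a decoding argument in the style of [16]. The expander mixing lemma [20] states that the number $e(A,B)$ of ordered adjacent pairs in $A\times B$ satisfies
$$
e(A,B)\le\frac{\Delta|A||B|}{N}+\frac{\Delta}{250}\sqrt{|A||B|}. \tag{3}
$$

*Proof.* A graph with an edge has an eigenvalue at most $-1$, so $\Delta\ge250$. There are at most $2^{0.243\Delta}$ binary words of length $\Delta$ and weight at most $\Delta/25$. A random parity-check matrix with $\lceil\Delta/4\rceil$ rows therefore defines, with positive probability, a linear code $C$ of minimum distance greater than $\Delta/25$.

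Use binary edge symbols and $\mathcal A_i=C$, with the public model of Section VIII-B. The codewords form a linear space of dimension at least $N\Delta/2-N\lceil\Delta/4\rceil\ge N\Delta/5$. Choose that many edges whose symbols are jointly unconstrained, and assign each to one endpoint. At least $N/5$ agents receive an edge. Each of them keeps one edge and displays its symbol $y_i$. Call these agents *voters*.

Give each voter an independent uniform bit $\sigma_i$ and the reward $f_i=\mathbb 1[s_i=\mathsf{start},\,y_i(a_i)=\sigma_i]$. All other objective rewards are zero. Some codeword gives every voter the maximal return of one.

Fix an output, and let $B_0$ be the set of agents whose constraints fail. Enlarge $B_0$ by repeatedly adding an agent with at least $\Delta/100$ neighbors in the current set. Call the result $B$. If $B_0$ is empty, so is $B$. Otherwise, suppose that the process reaches a set $A$ of size $2|B_0|\le N/200$. Then $e(A,A)\ge\Delta|A|/100$, whereas (3) gives $e(A,A)\le0.009\Delta|A|$. Hence $|B|\le N/200$.

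For a voter $i$, the agents outside $\mathcal N_i^r$ run the following decoder. They label each outside agent with its mode, and each inside agent with the zero word. For $N$ synchronous rounds, they replace each inside label by a word of $C$ nearest to the symbols that the neighbors' labels place on the shared edges.

Let $D_t\subseteq\mathcal N_i^r$ be the set of agents outside $B$ whose label after round $t$ differs from their mode. An agent outside $B$ has fewer than $\Delta/100$ neighbors in $B$. By Lemma 1, its neighbors outside $B\cup D_t$ supply correct symbols. Fewer than $\Delta/50$ wrong symbols are always corrected. So every member of $D_{t+1}$ has at least $\Delta/100$ neighbors in $D_t$. By (3) and $|D_t|\le N/200$,
$$
\frac{|D_{t+1}|}{100}\le\frac{|D_{t+1}|}{200}+\frac{\sqrt{|D_t||D_{t+1}|}}{250}.
$$
Thus $|D_{t+1}|\le0.64|D_t|$, and $D_N$ is empty. The decoded bit $\hat y_i$ therefore equals the bit displayed by the mode of $i$ whenever $i\notin B$.

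The bit $\hat y_i$ is a function of the policies outside $\mathcal N_i^r$. Applying Definition 2 in both directions gives
$$
\Pr(\hat y_i\ne\sigma_i)\ge\frac{1-1/100}{1+e}>0.266.
$$
In expectation, at least $(0.266/5-1/200)N>0.048N$ voters lie outside $B$ and have a mode that displays the wrong bit. By Lemma 1, each of them loses at least $3/4$. The loss averaged over $\sigma$ thus exceeds $1/30$. ∎

### D. Analysis of Theorem 4

*Proof.* Use the model of the code in which every edge carries one common bit, so that the actions are $0$ and $1$. Split $\mathsf{pass}$ into two states that record the agent's initial action. Give constraint reward $1$ for passing with action $0$, and $4/5$ for passing with action $1$. Let $f_v=\mathbb 1[s_v=\mathsf{start},\,a_v=1]$ for all $v$.

In the first problem, all thresholds are $\frac34\gamma^2$. In the second, $c_i$ is raised to $\frac9{10}\gamma^2$. The all-zero policy is strictly feasible for both.

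In either problem, safety implies that every agent passes with probability at least $3/4$. By Lemma 1 and connectivity, all modes coincide. If the common mode is $1$, then $G_i\le\gamma^2(\frac14+\frac34\cdot\frac45)<\frac9{10}\gamma^2$. So in the second problem the mode of $j$ is always $0$.

By privacy, in the first problem the common mode is $0$ with probability at least $1-\delta$. In that event $F\le1/4$, whereas the all-one policy is safe and has $F=1$. ∎

### E. Analysis of Corollaries 1 and 2

*Proof of Corollary 1.* Cut the grid into boxes of side at most $\lfloor r/d\rfloor+1$. This gives $\Psi(r,\lambda)\le\min\{1,2d^2\lambda/r\}$, and Theorem 1 yields the upper bound.

For the lower bound, split every line parallel to the first axis into segments with between $2r+2$ and $4r+3$ agents. Let all edges within a segment carry one common $b$-bit word, and give the other edges a one-letter alphabet. No segment fits in an $r$-ball, so this code is $r$-recoverable.

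In a segment with $q$ agents, form at most $b$ panels that cover $\min\{q,bm\}$ agents, with each panel displaying a different bit of the word. Lemma 2 gives $\mathcal R^\star\ge\frac3{80}\min\{1,b/(7\epsilon r)\}$. ∎

*Proof of Corollary 2.* If deleting $\eta N$ edges leaves components of size at most $K$, then $\Psi(K,\lambda)\le2\lambda\eta$. Part (i) now follows from Theorem 1.

Conversely, suppose that $\Psi(r,1)\le\eta$. Delete the cluster boundaries and all edges at uncovered agents. This removes at most $\Delta\eta N$ edges and leaves components of size at most $\Delta^{r+1}$. A family that is not hyperfinite therefore has $\inf_r\sup_{\mathcal G}\Psi(r,1)>0$.

Apply Theorem 2 with $\epsilon=1$, $\delta=1/100$, and $b$ large enough that the second term is less than half of this infimum divided by $12000\Delta^2$. Smaller $\epsilon$ and $\delta$ only strengthen the privacy requirement. ∎

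## IX. Appendix

### A. Proof of Lemma 1

Condition on the initial actions of the neighbors of $i$. At most one action of $i$ agrees with all of them, and the action of $i$ is independent of theirs. The probability of passing is thus at most the probability of the mode. This proves the first claim.

Suppose that the modes of two adjacent agents with valid constraints disagree. Agreement on their edge then requires one of them to deviate from its mode, which has probability at most $1/2$. This contradicts their constraints. ∎

### B. Proof of Lemma 2

For each panel member $i$ and a bit $\sigma_i$, use the reward $f_i=\mathbb 1[s_i=\mathsf{start},\,y_i(a_i)=\sigma_i]$. Set all other objective rewards to zero.

By Lemma 1, the modes of a safe output form a codeword $z$. By recoverability, $z$ is a function of the policies outside $\mathcal N_i^r$, for each $i$. Therefore the **entire** codeword $z$ is $(\epsilon,\delta)$-differentially private with respect to each agent's reward.

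Draw an independent uniform bit for each panel and give it to all members of that panel. Some codeword displays all these bits, so $F^\star=\sum_j|Q_j|/N$.

Fix a panel and condition on the bits of the other panels. Let $p_0$ and $p_1$ be the probabilities that $z$ displays the wrong bit on this panel when its private bit is $0$ and $1$, respectively. Changing its members one at a time, and using $m\epsilon\le2$ and $m\delta\le1/50$, gives
$$
1-p_1\le e^{m\epsilon}p_0+me^{m\epsilon}\delta\le e^2p_0+0.15.
$$
Hence $(p_0+p_1)/2\ge0.85/(2e^2)>1/20$.

When the displayed bit is wrong, Lemma 1 shows that every member of the panel has return at most $1/4$. The expected loss is therefore at least $3/80$ per panel member. Some choice of the private bits attains this average. ∎

### C. Proof of Lemma 3

Maximize $w(\mathcal N)$ subject to $0\le w\le1$ and $w(U)\le\lambda|\partial U|$ for all $U$ of diameter at most $s$. By linear programming duality, the optimal value is
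$$
W=\sum_vz_v+\lambda\sum_U\alpha_U|\partial U|
$$
for some $z,\alpha\ge0$ with $z_v+a_v\ge1$, where $a_v=\sum_{U\ni v}\alpha_U$. We round this solution to a family of clusters.

Draw $\tau$ uniformly from $[1/2,1)$, and keep the agents with $a_v>\tau$. Independently, give each set $U$ an exponential clock of rate $\alpha_U$. Assign each kept agent to the set containing it whose clock rings first. The resulting clusters are disjoint and have diameter at most $s$. Agent $v$ is uncovered with probability at most $2z_v$.

For an edge $e=\{u,v\}$, put $q_e=\sum_{U:\,e\in\partial U}\alpha_U$. Exactly one endpoint is kept with probability at most $2|a_u-a_v|\le2q_e$.

If both endpoints are kept, the sets that contain at least one of them have total rate at least $1/2$. The endpoints are separated only if the first of these sets to ring contains exactly one of them. This has probability at most $2q_e$, and the edge is then counted in two boundaries.

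Thus $e$ contributes at most $6q_e$ in expectation to the total boundary. Since $\sum_eq_e=\sum_U\alpha_U|\partial U|$, the expected cost of the clusters is at most $6W$. Hence $N\Psi(s,\lambda)\le6W$. ∎

### D. Proof of Lemma 4

At each agent $v$ of degree $d_v$, impose $\ell d_v/2$ independent, uniformly random, homogeneous linear equations on the variables at $v$. Let $X_0$ be the solution space. There are $\ell|\mathcal E|$ equations and $\ell|\mathcal E|+|Z|$ binary variables, so $\dim X_0\ge|Z|$.

A fixed vector with support $U$ lies in $X_0$ with probability
$$
2^{-\sum_{v\in U}\ell d_v/2}=2^{-\ell|\mathcal E(U)|-\ell|\partial U|/2}. \tag{4}
$$
There are at most $2^{\ell|\mathcal E(U)|+|Z\cap U|}$ vectors with support $U$, and at most $2^{\ell|\mathcal E(U)|}$ of them have $y=0$. Put $\beta=2^{-\ell/8}$.

*Solutions with $y=0$.* Let $K$ be the subspace of $X_0$ on which $y=0$. In a connected graph, the map $U\mapsto\partial U$ is at most two-to-one. By (4),
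$$
\mathbb E|K|\le\sum_{U\subseteq\mathcal N}2^{-\ell|\partial U|/2}\le2\big(1+2^{-\ell/2}\big)^{|\mathcal E|}.
$$
Jensen's inequality gives
$$
\mathbb E\dim K\le1+\Delta\beta N. \tag{5}
$$

*Solutions with small support.* Independently of the equations, put each agent in a set $P_1$ with probability $1-(1-\beta)^\Delta\le\Delta\beta$. Call $U$ *bad* if it is nonempty and connected, has diameter at most $s$, avoids $P_1$, and is the support of an element of $X_0$. Let $P_2$ be the union of all bad sets.

A nonempty set of diameter at most $s$ is not all of $\mathcal N$, so $|\partial U|\ge1$. By (4) and the hypothesis on $Z$,
$$
\Pr(U\text{ is bad})\le(1-\beta)^{\Delta|U|}\,2^{-\ell|\partial U|/4}\le\beta\,(1-\beta)^{|\mathcal E(U)|}\beta^{|\partial U|}.
$$

We sum this bound by the percolation argument used to count lattice animals [22]. Open each edge independently with probability $1-\beta$. For connected sets $U\ni v$, consider the event that all of $\mathcal E(U)$ is open and all of $\partial U$ is closed. These events are disjoint, because each identifies $U$ as the open component of $v$. Therefore
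$$
\sum_{U\ni v,\ U\text{ connected}}(1-\beta)^{|\mathcal E(U)|}\beta^{|\partial U|}\le1.
$$
It follows that $\Pr(v\in P_2)\le\beta$, and so
$$
\mathbb E|P_1\cup P_2|\le(\Delta+1)\beta N. \tag{6}
$$

*The space $X$.* Obtain $X$ from $X_0$ by setting to zero all variables at the agents of $P_1\cup P_2$. These equations are local, and there are at most $\ell\Delta+1$ of them per agent.

Suppose that a nonzero element of $X$ has a support of diameter at most $s$, and let $U$ be a connected component of that support. Keep the variables at the agents of $U$, and set the others to zero. The result lies in $X_0$ and has support $U$. Since $U$ avoids $P_1$, it is bad, so $U\subseteq P_2$. But supports of elements of $X$ avoid $P_2$. This contradiction proves (i).

The rank of $(x,y)\mapsto y$ on $X$ is at least
$$
|Z|-\dim K-(\ell\Delta+1)|P_1\cup P_2|.
$$
By (5) and (6), its expectation is at least
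$$
|Z|-1-\big(\Delta+(\ell\Delta+1)(\Delta+1)\big)\beta N\ge|Z|-1-2\ell\Delta^2\beta N.
$$
Some outcome attains this value, which proves (ii). ∎
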